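# Learning from Incomplete and Inaccurate Supervision with Unknown Noise: The Minimax Rate

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study binary classification from labels with instance-dependent noise, together with two unlabeled datasets whose class-priors are known. The guarantee of Zhang, Zhao, Jiang and Zhou for this problem requires exact importance weights and adds up the errors of all the samples. We remove the first requirement and determine how the samples combine. If the noise is only known to lie in a model of dimension $k$, the noisy labels can pay for the complexity of the classifiers, while the unlabeled data pay only for $k$. Our bounds hold for bounded Lipschitz losses, need no assumption on the clean distribution, contain no extra logarithmic factor, and allow the noise model to be misspecified. For every VC class of dimension at least two, matching lower bounds give the minimax excess risk up to universal constants, under both one-sided and two-sided noise.

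**Index Terms**—weakly supervised learning, instance-dependent label noise, class-priors, minimax rates.

## 1 Introduction

Two cheap kinds of supervision often come together. A screening program, for example, produces diagnoses whose reliability varies from patient to patient. It may also hold unlabeled records from communities with known prevalence. Zhang et al. [1] formalized this situation as *Learning from Incomplete and Inaccurate SuPervision* (LIISP). Their main guarantee (Corollaries 1 and 2, built on Theorems 2 and 5) is

$$R(\widehat g)-R(g^*)\le \mathcal O\big(1/\sqrt{n_{\widetilde P}}+1/\sqrt{n_{\widetilde N}}+1/\sqrt{n_U}\big),\tag{1}$$

where $n_{\widetilde P}$, $n_{\widetilde N}$ and $n_U$ count the observed positive, observed negative and unlabeled data.

This bound is proved for the exact importance weights, which depend on the unknown noise. Weight estimation is analyzed separately in [1], and its error does not enter (1). Moreover, (1) is governed by the smallest sample, so it does not show a gain from combining the two kinds of supervision.

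In this paper the noise is unknown. Suppose that the flip probabilities sum to at most $h<1$ and belong to a model of dimension $k\ge1$. Suppose also that the classifiers have VC dimension $V$. We show that the minimax excess risk at confidence $1-e^{-t}$ is of order

$$\sqrt{\frac{V+t}{n_h+m}}+\min\Big\{h,\ \sqrt{\frac{\min\{k,V\}+t}{m}}\Big\},\tag{2}$$

truncated at one. Here $m$ is $n_U$ times the squared gap between the two class-priors. With $n$ noisy labels, $n_h=(1-h)n$ for one-sided noise and $n_h=(1-h)^2n$ for two-sided noise.

To interpret (2), fix $h$ and ask for a small excess risk $\varepsilon$. In the worst case no number of noisy labels suffices, and unlabeled data alone need $m\asymp V/\varepsilon^2$. Together, $n\asymp V/\varepsilon^2$ and $m\asymp k/\varepsilon^2$ are enough.

Our contributions are the following.

1. We give excess risk bounds that include the cost of estimating the noise (Theorems 2 and 3). They are never worse in order than the bound for unlabeled data alone, even when the noise model is wrong.
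2. We prove that (2) is optimal in all of its parameters simultaneously (Theorem 4).
3. When the weights are given, as in [1], we remove the bound on the flip probabilities (Theorem 1).

Section 2 discusses earlier work and Section 3 collects notation and tools. Sections 4 and 5 treat one-sided and two-sided noise. Section 6 proves optimality, and Section 7 concludes.

## 2 Related Work

Known noise can be removed by correcting the loss [2], [3]. For known one-sided instance-dependent noise, Coudray et al. [4] obtained the optimal rate $\sqrt{V/((1-h)n)}$ when the class contains the Bayes classifier. Mansouri and Ben-David [5] handle unknown selection bias in the realizable case. Without such an assumption, unknown noise leaves an error proportional to its level [6]. Learning from two unlabeled datasets alone is due to Lu et al. [7].

The closest results combine imperfect labels with a small clean sample. Reeve et al. [8] let the two regression functions be related through a decision tree, and obtain rates that are optimal up to polylogarithmic factors. Maity et al. [9] use a linear adjustment, and Zhu et al. [10] estimate instance-dependent noise from audited data. These results assume regularity of a regression function or decision boundary. In our setting the regression functions are arbitrary, and in general neither can be estimated. Hu et al. [11] study estimation relative to a class of tests under a known marginal, and characterize its sample complexity up to polynomial factors in $1/\varepsilon$. To our knowledge, the rate (2) is new even when the unlabeled datasets are replaced by clean samples of the two classes.

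Several ideas in our proofs are borrowed. We select the noise by a minimum-distance rule [12], in the pairwise form of [13], [14]. Our forecaster uses defensive forecasting [15], and chaining in online prediction goes back at least to [16]. Replacing a regression function by a calibrated and multiaccurate forecast comes from omniprediction [17], [18], [19]. The threshold calibration bound of [18] carries a logarithmic factor. Our main new step is a localization argument that avoids such a factor for instance-dependent thresholds (Lemma 3 and the iteration in Section 5.3).

## 3 Preliminary

Throughout, $C$ and $c$ denote positive universal constants that may change from line to line. We fix $\delta\in(0,1/8]$ and put $t=\ln(1/\delta)$. In upper bounds it suffices to get failure probability $Ce^{-t}$, since $t$ can then be increased by a constant. We make the usual measurability assumptions. Minimizers that do not exist may be replaced by arbitrarily accurate approximate ones. Let $\chi(u)=\max\{-1,\min\{u,1\}\}$.

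### 3.1 Inaccurate Supervision

An instance $x$ has a true label $y\in\{\pm1\}$ and an observed label $\widehat y$. Write $z=\mathbf 1[\widehat y=+1]$, $\eta(x)=\Pr[y=+1\mid x]$, and $\pi_P=1-\pi_N=\Pr[y=+1]$. Following [1], we call

$$h_P(x)=\Pr[\widehat y=-1\mid x,y=+1],\qquad h_N(x)=\Pr[\widehat y=+1\mid x,y=-1]$$

the *hardness* functions. Thus $\widetilde\eta(x):=\mathbb E[z\mid x]=(1-h_P)\eta+h_N(1-\eta)$.

The learner receives $n$ independent copies of $(x,z)$. In [1] the two observed classes are sampled separately. Given their priors $\pi_{\widetilde P},\pi_{\widetilde N}$, tossing coins turns those samples into $n=\min\{n_{\widetilde P},n_{\widetilde N}\}$ such copies.

The loss $\ell$ takes values in $[0,1]$ and is $L$-Lipschitz in its first argument. With $\lambda_g(x)=\ell(g(x),+1)-\ell(g(x),-1)$, the risk is

$$R(g)=\mathbb E[\ell(g(x),-1)+\eta(x)\lambda_g(x)].$$

Let $g^*$ minimize $R$ over $\mathcal G$. We use the Rademacher complexity condition of [1] in its distribution-free form [20]: $\mathfrak R_N(\mathcal G)\le C_{\mathcal G}/\sqrt N$ for every $N$ and every marginal. Put $d=1+L^2C_{\mathcal G}^2$.

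### 3.2 Incomplete Supervision

The learner also receives independent unlabeled samples $U_1,U_2$, each of size $n_U$. They are drawn from mixtures of the true class-conditional distributions, with positive proportions $\theta>\theta'$. The numbers $\theta,\theta',\pi_P$ are known. Put

$$\Delta=\theta-\theta',\qquad m=\Delta^2n_U.$$

Positive-unlabeled data correspond to $(\theta,\theta')=(1,\pi_P)$, and clean data to $(1,0)$. As in [7], solving the two mixture equations shows that

$$\widehat M_+(\psi)=\frac{\pi_P}{\Delta}\big[(1-\theta')\widehat{\mathbb E}_{U_1}\psi-(1-\theta)\widehat{\mathbb E}_{U_2}\psi\big],\qquad 
\widehat M_-(\psi)=\frac{\pi_N}{\Delta}\big[\theta\,\widehat{\mathbb E}_{U_2}\psi-\theta'\,\widehat{\mathbb E}_{U_1}\psi\big]$$

are unbiased for $\mathbb E[\eta\psi]$ and $\mathbb E[(1-\eta)\psi]$.

### 3.3 Standard Tools

For a class $\mathcal F$ of $[-1,1]$-valued functions, define its *width* by $w(\mathcal F)=\sup\sqrt N\,\mathfrak R_N(\mathcal F)$, where the supremum is over all $N$ and all distributions. For a finite set $\Phi$ with a seminorm, let

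$$\gamma_2(\Phi)=\inf\max_{\phi\in\Phi}\sum_{i\ge0}2^{i/2}\operatorname{dist}(\phi,\Phi_i),$$

where the infimum is over subsets $\Phi_i\subset\Phi$ with $|\Phi_i|\le2^{2^i}$. We use the following facts [21], [22], [23].

**(F1)** If $\mathcal F$ has pseudo-dimension at most $k$, then $w(\mathcal F)\le C\sqrt k$. For $0<\alpha\le1$ and every distribution, $\mathcal F$ contains an $L_2$ cover of radius $\alpha$ and size at most $(C/\alpha)^{Ck}$. Applying a fixed monotone map to the function values at each point does not increase the pseudo-dimension.

**(F2)** By contraction, the classes $\{\lambda_g\}$ and $\{\ell(g,\pm1)\}$ have width at most $2\sqrt d$. Products, half-differences and absolute values have width at most $C$ times the sum of the widths involved. An average of classes has width at most the largest of their widths.

**(F3)** Dudley's bound states that $\gamma_2(\Phi)\le C\int_0^\infty\sqrt{\ln\mathcal N(\alpha)}\,d\alpha$, where $\mathcal N$ is the covering number. Talagrand's majorizing measure theorem states that, in $L_2(\mu)$, $\gamma_2$ is at most $C$ times the expected maximum of the Gaussian process with covariance $\int ff'\,d\mu$. By the central limit theorem, this expected maximum is at most $w(\mathcal F)$ on any finite subset of $\mathcal F$. Hence every such subset has $\gamma_2\le Cw(\mathcal F)$.

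**(F4)** Let $v$ be a fixed function with $|v|\le W$. For $N$ independent observations, with probability at least $1-e^{-t}$,

$$\sup_{f\in\mathcal F}|(\widehat{\mathbb E}-\mathbb E)[vf]|\le C\Big[(w(\mathcal F)+\sqrt t)\sqrt{\mathbb Ev^2/N}+Wt/N\Big].$$

To see this, apply the Gaussian bound in (F3) to the measure that gives observation $i$ mass proportional to $v_i^2$. It bounds the conditional Rademacher sum by $Cw(\mathcal F)(\sum_i v_i^2)^{1/2}$. Symmetrization and Bousquet's inequality give the claim.

In particular, $\widehat M_\pm$ have error at most $C(w(\mathcal F)+\sqrt t)/\sqrt m$ uniformly over $\mathcal F$, with probability at least $1-2e^{-t}$.

## 4 Learning with Unknown One-sided Noise

We first rewrite the risk through corrected labels. We then estimate the correction from the unlabeled data and state the resulting learner.

### 4.1 Rewriting the Risk

**Definition 1 (Corrector).** A corrector is a function $s:\mathcal X\times[0,1]\to[-W,W]$, with $W\ge1$, that is affine in its second argument. Its slope, risk and bias are

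$$a_s(x)=s(x,1)-s(x,0),\qquad R_s(g)=\mathbb E[\ell(g(x),-1)+s(x,z)\lambda_g(x)],$$
$$\beta(s)=\mathbb E|s(x,\widetilde\eta(x))-\eta(x)|.$$

We write $\widehat R_s$ for the empirical version of $R_s$. The *dimension* of a class $\mathcal S$ of correctors is its pseudo-dimension on $\mathcal X\times[0,1]$. Its bias is $\beta=\inf_{s\in\mathcal S}\beta(s)$.

Conditioning on $x$ gives $|R_s(g)-R(g)|\le\beta(s)$ for every $g$.

**Definition 2 (Noise model).** A noise model of level $h<1$ is a set of hardness pairs with $h_P+h_N\le h$ pointwise. It is one-sided if $h_N=0$ for all its members. We identify it with the class of correctors [2]

$$s(x,q)=\frac{q-h_N(x)}{1-h_P(x)-h_N(x)},\qquad W=\frac1{1-h}.$$

If the model contains the true hardness, then $\beta=0$. Note that $s(x,q)>p$ is equivalent to $p\,h_P(x)-(1-p)h_N(x)>p-q$. So a model contained in a $k$-dimensional vector space has dimension at most $k$. By (F1), the dimension of a one-sided model is at most the pseudo-dimension of its functions $h_P$.

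The importance weights of [1] also define a corrector. They are $\sigma_+=\eta/\widetilde\eta$ and $\sigma_-=(1-\eta)/(1-\widetilde\eta)$, up to normalization by the class-priors. Set

$$s_\sigma(x,1)=\min\{\sigma_+(x),1\},\qquad s_\sigma(x,0)=1-\min\{\sigma_-(x),1\},$$

taking a weight to be $1$ where its denominator vanishes. This is the maximal coupling of the two labels. For one-sided noise it reduces to the weighting of Elkan and Noto [3].

**Theorem 1 (Known weights).** *For arbitrary hardness functions, $s_\sigma$ takes values in $[0,1]$ and $\beta(s_\sigma)=0$. Suppose that the observed classes are sampled separately, and weight their empirical means by $\pi_{\widetilde P},\pi_{\widetilde N}$. With probability at least $1-\delta$, the minimizer of the corrected empirical risk satisfies*

$$R(\widehat g)-R(g^*)\le\sum_{A\in\{\widetilde P,\widetilde N\}}\pi_A\Big(4L\,\mathfrak R_{n_A}(\mathcal G)+2\sqrt{\frac{\ln(4/\delta)}{2n_A}}\Big).$$

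*Proof.* We have

$$s_\sigma(x,\widetilde\eta)=\min\{\eta,\widetilde\eta\}+(1-\widetilde\eta)-\min\{1-\eta,1-\widetilde\eta\}=\eta.$$

The corrected loss is a convex combination of $\ell(\cdot,+1)$ and $\ell(\cdot,-1)$, so it is $L$-Lipschitz with values in $[0,1]$. On sample $A$, symmetrization, contraction and McDiarmid's inequality bound its uniform deviation by $2L\mathfrak R_{n_A}(\mathcal G)+\sqrt{\ln(4/\delta)/(2n_A)}$, with probability at least $1-\delta/2$. The excess risk is at most twice the weighted sum of these deviations. □

**Remark 1.** This is the bound of [1, Theorem 2] without the factor $1/(1-h_P)$, and it also covers two-sided noise. With exact weights, noisy labels can be turned into clean ones. The difficulty of LIISP therefore lies in not knowing the noise.

### 4.2 Estimating the Corrector via Incomplete Supervision

Suppose that each pair $s,s'\in\mathcal S$ has a test $\psi_{s,s'}:\mathcal X\to[-1,1]$, with $\psi_{s',s}=-\psi_{s,s'}$. Define the score

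$$T(s)=\sup_{s'}\big|\widehat{\mathbb E}[\psi_{s,s'}(x)s(x,z)]-\widehat M_+(\psi_{s,s'})\big|.\tag{3}$$

When we add the expressions inside the absolute values for $(s,s')$ and $(s',s)$, the terms $\widehat M_+$ cancel. Hence

$$\widehat{\mathbb E}[\psi_{s,s'}(x)\,(s-s')(x,z)]\le T(s)+T(s').\tag{4}$$

For a one-sided model, take $\psi_{s,s'}(x)=\operatorname{sign}(s(x,1)-s'(x,1))$ and let $\widehat s$ minimize $T$.

**Lemma 1.** *Let $\mathcal S$ be a one-sided model of level $h$ and dimension at most $k$. Suppose that*

$$\varepsilon_1:=\beta+\sqrt{\frac{d+k+t}{(1-h)n}}+\sqrt{\frac{k+t}{m}}\le1.$$

*Then $\sup_g|\widehat R_{\widehat s}(g)-R(g)|\le C\varepsilon_1$ with probability at least $1-Ce^{-t}$.*

*Proof.* Fix $\bar s\in\mathcal S$ with $\beta(\bar s)\le\varepsilon_1$. The variable $v=\bar s(x,z)$ lies in $[0,W]$ and has mean at most $2$, so $\mathbb Ev^2\le2W$. Also $Wt/n\le\varepsilon_1^2\le\varepsilon_1$.

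By (F1), the class $\{\psi_{\bar s,s'}\}_{s'}$ has width at most $C\sqrt k$. Thus (F2) and (F4) give

$$T(\bar s)\le C\varepsilon_1,\qquad\sup_g|\widehat R_{\bar s}(g)-R(g)|\le C\varepsilon_1.$$

Since $s(x,0)=0$ throughout the model, the left side of (4) equals $\widehat{\mathbb E}|s-s'|$. Therefore

$$\sup_g|\widehat R_{\widehat s}(g)-\widehat R_{\bar s}(g)|\le\widehat{\mathbb E}|\widehat s-\bar s|\le2T(\bar s)\le C\varepsilon_1.\qquad\square$$

### 4.3 Our Approach

**Screening.** To guard against a wrong model, use half of each unlabeled sample to compute $\widehat R_U(g)=\widehat M_+(\ell(g,+1))+\widehat M_-(\ell(g,-1))$. By (F4), its uniform error is at most $\varepsilon_U=C\sqrt{(d+t)/m}$ with probability at least $1-Ce^{-t}$. On this event, the class

$$\mathcal G_U=\{g\in\mathcal G:\widehat R_U(g)\le\inf\nolimits_{\mathcal G}\widehat R_U+2\varepsilon_U\}$$

contains $g^*$, and all its members have excess risk at most $4\varepsilon_U$. If $n_U<2$, our bounds are trivial and no screening is needed.

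The learner computes $\widehat s$ from the labeled data and the remaining unlabeled data. It then minimizes $\widehat R_{\widehat s}$ over $\mathcal G_U$.

**Theorem 2 (Unknown one-sided noise).** *For a one-sided model of level $h$, dimension at most $k$ and bias $\beta$, with probability at least $1-\delta$,*

$$R(\widehat g)-R(g^*)\le C\min\Big\{\sqrt{\frac{d+t}{m}},\ \ \beta+\sqrt{\frac{d+k+t}{(1-h)n}}+\sqrt{\frac{k+t}{m}}\Big\}.$$

*Proof.* Screening gives the first bound. The second follows from Lemma 1 and $g^*\in\mathcal G_U$. It is trivial when the hypothesis of that lemma fails. □

**Remark 2.** If $\beta=0$, $k\le d$ and $m\ge(1-h)n(k+t)/(d+t)$, this matches the rate that [4] obtains with known noise.

## 5 Learning with Unknown Two-sided Noise

With two-sided noise, the ideal test for the pair $s,s'$ is the sign of $(s-s')(x,\widetilde\eta(x))$. This sign now depends on $\widetilde\eta$, which we cannot estimate. We replace $\widetilde\eta$ by a forecast that is only required to pass the tests built from the forecast itself.

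### 5.1 Forecasting the Noisy Label

A *forecast* is a finite list of functions $q_i:\mathcal X\to[0,1]$. We write $Q=q_I(x)$, where $I$ is a uniform index independent of $(x,z)$. Expectations involving $Q$ are over $I$ and a fresh pair $(x,z)$. For a function $\phi(x,q)$, put

$$\|\phi\|^2=\mathbb E\sup_{q\in[0,1]}\phi(x,q)^2,\qquad\Lambda(\phi)=\mathbb E[\phi(x,Q)(z-Q)].$$

**Lemma 2.** *Let $\Phi$ be a finite set of functions $\mathcal X\times[0,1]\to[-1,1]$ that are continuous in $q$. From $2N$ labeled observations, without knowing their distribution, one can construct a forecast such that, with probability at least $1-2e^{-t}$,*

$$\max_{\phi\in\Phi}|\Lambda(\phi)|\le C\Big(\frac{\gamma_2(\Phi)+\sqrt t}{\sqrt N}+\frac{\ln|\Phi|+t}{N}\Big),$$

*where $\gamma_2$ refers to $\|\cdot\|$.*

*Proof.* **Weighted tests.** First consider a finite family of tests $\varphi$, continuous in $q$, with $|\varphi|\le1/2$. Give them weights $p_\varphi>0$ of total at most one. Process $N$ observations $(x_i,z_i)$ in order, and define

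$$F_i(x,q)=\sum_\varphi p_\varphi\,\varphi(x,q)\prod_{l<i}(1+Y_l(\varphi)),\qquad Y_l(\varphi)=\varphi(x_l,q_l(x_l))\,(z_l-q_l(x_l)).$$

Let $q_i(x)$ be the smallest zero of $F_i(x,\cdot)$. If there is no zero, let it be $1$ when $F_i(x,\cdot)>0$ and $0$ when $F_i(x,\cdot)<0$.

In every case $F_i(x_i,q_i(x_i))(z_i-q_i(x_i))\le0$. So $\sum_\varphi p_\varphi\prod_{l\le i}(1+Y_l(\varphi))$ never increases with $i$, and $\prod_{i\le N}(1+Y_i(\varphi))\le1/p_\varphi$ for each $\varphi$.

Let $\mu_i$ be the mean of $Y_i(\varphi)$ given the past, so that $\sum_i\mu_i=N\Lambda(\varphi)$. Since $(1+Y)^{-1}\le1-Y+2Y^2$ for $|Y|\le1/2$, the product

$$\prod_{i\le N}\frac{\exp(\mu_i-2\|\varphi\|^2)}{1+Y_i(\varphi)}$$

has expectation at most one. By Markov's inequality, it exceeds $e^t/p_\varphi$ with probability at most $p_\varphi e^{-t}$. Hence, with probability at least $1-e^{-t}$, every test satisfies

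$$\Lambda(\varphi)\le2\|\varphi\|^2+\frac{2\ln(1/p_\varphi)+t}{N}.\tag{5}$$

**Chaining.** We use the other $N$ observations to choose the weighted tests. Put $H=\ln|\Phi|+t$, and assume $H\le N$, since otherwise the claim is trivial. Let $\|\cdot\|_N$ be the empirical version of $\|\cdot\|$. By Bernstein's inequality and a union bound, with probability at least $1-e^{-t}$, every difference $\zeta$ of two members of $\Phi\cup\{0\}$ satisfies

$$\|\zeta\|\le b_\zeta:=2\|\zeta\|_N+C\sqrt{H/N},\qquad\|\zeta\|_N\le2\|\zeta\|+C\sqrt{H/N}.\tag{6}$$

Let $i_0$ be the least integer with $2^{i_0}\ge t$. Let $i_1\ge i_0$ be the least integer with $2^{2^{i_1}}\ge|\Phi|$, so that $2^{i_1}\le CH$. Choose sets $\Phi_i$ attaining $\gamma_2$ for $\|\cdot\|_N$, with $\Phi_i=\Phi$ for $i\ge i_1$.

For $i_0\le i\le i_1$, let $\phi_i$ be an empirically nearest point to $\phi$ in $\Phi_i$, and set $\phi_{i_0-1}=0$. Then $\phi$ is the sum of the links $\zeta_i=\phi_i-\phi_{i-1}$. By (6), the empirical $\gamma_2$ is at most $2\gamma_2(\Phi)+CH/\sqrt N$. Consequently

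$$\sum_{i=i_0}^{i_1}2^{i/2}b_{\zeta_i}\le C\big(\sqrt t+\gamma_2(\Phi)+H/\sqrt N\big).\tag{7}$$

There are at most $2^{2^{i+1}}$ links at level $i$. For each such link $\zeta$, include the two tests $\pm\nu\zeta$, where $\nu=\min\{1/4,\,2^{i/2}/(b_\zeta\sqrt N)\}$. Give each of them weight $\exp(-2^{i+2})$. These weights sum to less than one. Dividing (5) by $\nu$ gives

$$|\Lambda(\zeta)|\le C\big(2^{i/2}b_\zeta/\sqrt N+2^i/N\big).$$

Summing along the chain and using (7) proves the lemma. □

### 5.2 Localizing the Tests

We want to apply Lemma 2 to smoothed signs of $(s-s')(x,q)$. In the norm $\|\cdot\|$, even constant thresholds are far apart, so a direct application loses a logarithm. We therefore scale down the pairs that are far from a preliminary estimate.

Fix a corrector $s_\circ$, a forecast $Q_\circ$ and a scale $\kappa>0$. Put $\rho(s)=\mathbb E|(s-s_\circ)(x,Q_\circ)|$. Given numbers $\omega_{s,s'}\ge1$, define

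$$\phi_{s,s'}(x,q)=\frac{a_s(x)-a_{s'}(x)}{4W\,\omega_{s,s'}}\ \chi\Big(\frac{(s-s')(x,q)}{\kappa}\Big).\tag{8}$$

**Lemma 3.** *Let $\mathcal S_0$ be a finite class of correctors of dimension at most $k$. Suppose that $\rho(s)+\rho(s')\le C_0\kappa\,\omega_{s,s'}^2$ for all $s,s'\in\mathcal S_0$, where $C_0$ is a universal constant. Then the tests (8) satisfy $\gamma_2\le C\sqrt{k+1}$, whatever the values of $\kappa$ and $W$.*

*Proof.* Fix $\alpha\in(0,1)$. We split the tests into at most $(C/\alpha)^{C(k+1)}$ groups of diameter at most $C\alpha$. Dudley's bound then proves the lemma.

Tests with $\omega_{s,s'}>1/\alpha$ are bounded by $\alpha$ and form one group. For the others, put $B=\alpha^{-4}$ and $u_s=(s-s_\circ)(x,Q_\circ)/\kappa$. Markov's inequality gives

$$\Pr[\max\{|u_s|,|u_{s'}|\}>B]\le C_0\alpha^2.\tag{9}$$

Since correctors are affine,

$$\omega_{s,s'}\phi_{s,s'}(x,q)=b\,\chi(u+bv),\qquad u=u_s-u_{s'},\quad b=\frac{a_s-a_{s'}}{4W},\quad v=\frac{4W(q-Q_\circ)}{\kappa}.$$

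On the region $|b|\le1$, $|u|\le2B$, the map $(u,b)\mapsto b\chi(u+bv)$ is $1$-Lipschitz in $u$. Its derivative in $b$, where it exists, has absolute value at most

$$1+|bv|\,\mathbf 1[|u+bv|\le1]\le2+2B\le4B.$$

Both bounds hold for every $v$, and hence uniformly in $q$.

View $\{\chi(u_s/B)\}_s$, $\{s(x,0)/W\}_s$ and $\{s(x,1)/W\}_s$ as classes of functions of $(x,Q_\circ)$. Each has pseudo-dimension at most $k$. By (F1), we can partition $\mathcal S_0$ into $(C/\alpha)^{Ck}$ cells on which all three have $L_2$ diameter at most $\alpha^5$. Group the pairs by the cell of $s$, the cell of $s'$, and $\lfloor1/(\alpha\omega_{s,s'})\rfloor$.

Take two tests $\phi,\widetilde\phi$ in one group, with variables $(u,b)$ and $(\widetilde u,\widetilde b)$. By (9), all four of the variables $u_s$ involved lie in $[-B,B]$, except with probability $2C_0\alpha^2$. When they do,

$$\sup_q|\phi-\widetilde\phi|\le\alpha+|u-\widetilde u|+4B|b-\widetilde b|.$$

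The $L_2$ norm of the right side, restricted to this event, is at most $\alpha+6B\alpha^5=7\alpha$. On the exceptional event the difference is at most $2$. Thus $\|\phi-\widetilde\phi\|\le C\alpha$. □

### 5.3 Our Approach

Let $\mathcal S$ be any class of correctors bounded by $W$ and of dimension at most $k$. Put

$$K=d+k+t,\qquad\varepsilon=W\sqrt{K/n}+\sqrt{(k+t)/m}.$$

First screen as in Section 4.3, and replace $\mathcal G$ by $\mathcal G_U$. If $\varepsilon$ exceeds a small constant $c$, output any member of this class. Otherwise proceed as follows.

**Step 1 (Discretization).** On the first half of the labeled data, choose an empirical $L_2$ cover $\mathcal S_0\subset\mathcal S$ of the functions $s(x,z)$, with radius $W\sqrt{K/n}$. By (F1), we can ensure that

$$\ln|\mathcal S_0|\le CK\ln(n/K)\le C\sqrt{nK}.$$

For each pair $s,s'\in\mathcal S_0$, choose $g_{s,s'}\in\mathcal G$ maximizing $|\widehat{\mathbb E}[\lambda_g(s-s')]|$ on this half. Let $\mathcal G_0$ be the set of these functions.

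**Step 2 (Refinement).** Let $J$ be the least positive integer with $4^{-J}\le\sqrt{K/n}$. Start from any $s_{J+1}\in\mathcal S_0$ and $Q_{J+1}=1/2$. For $j=J,\dots,1$, put $\kappa=2^j\varepsilon$ and $N=\lfloor2^{-j-3}n\rfloor$. Take $4N$ fresh labeled observations, and $\lfloor2^{-j-1}n_U\rfloor$ fresh points from each unlabeled sample. Then do the following.

- **(a)** On $N$ labeled observations, compute the empirical version $\widehat\rho(s)$ of $\rho(s)=\mathbb E|(s-s_{j+1})(x,Q_{j+1})|$, averaging exactly over the forecast index. Set $\omega_{s,s'}^2=1+(\widehat\rho(s)+\widehat\rho(s'))/\kappa$.
- **(b)** On $2N$ further observations, obtain $Q_j$ from Lemma 2, with $t+j$ in place of $t$. Use the tests (8) for $s,s'\in\mathcal S_0$, and the tests $\lambda_ga_s/(2W)$ for $g\in\mathcal G_0$, $s\in\mathcal S_0$.
- **(c)** Set $\psi_{s,s'}(x)=\mathbb E[\chi((s-s')(x,Q_j)/\kappa)\mid x]$. Compute the score (3) over $\mathcal S_0$ from the last $N$ labeled observations and the unlabeled blocks. If those blocks are empty, take $\widehat M_+=0$. Let $s_j\in\mathcal S_0$ minimize $T(s)+\widehat\rho(s)/8$.

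Together, the rounds use at most half of each sample.

**Step 3 (Risk minimization).** Output $\widehat g\in\mathcal G$ minimizing $\widehat R_{s_1}$ on the first half of the labeled data.

**Theorem 3 (Unknown two-sided noise).** *Let $\mathcal S$ be any class of correctors with bound $W$, dimension at most $k$ and bias $\beta$. The learner above, which does not know $\beta$, satisfies with probability at least $1-\delta$*

$$R(\widehat g)-R(g^*)\le C\min\Big\{\sqrt{\frac{d+t}{m}},\ \ \beta+W\sqrt{\frac{d+k+t}{n}}+\sqrt{\frac{k+t}{m}}\Big\}.$$

*For a noise model of level $h$, this holds with $W=1/(1-h)$.*

*Proof.* Screening gives the first bound and retains $g^*$. The second bound is trivial if $\varepsilon>c$, so assume $\varepsilon\le c$.

**The discretization.** By (F1), (F2) and (F4), with probability at least $1-Ce^{-t}$, the first half of the labeled data satisfies

$$|(\widehat{\mathbb E}-\mathbb E)F|\le C\varepsilon\quad\text{for all }F\in\{|s-s'|,\ \lambda_gs,\ \ell(g,-1):\ s,s'\in\mathcal S,\ g\in\mathcal G\}.\tag{10}$$

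The covering property, (10) and Jensen's inequality give $\bar s\in\mathcal S_0$ with $\bar\beta:=\beta(\bar s)\le\beta+C\varepsilon$. We condition on the data used so far, so that $\bar s$ is fixed. Define

$$r_j=\mathbb E|(s_j-\bar s)(x,Q_j)|.$$

**Errors within one round.** Fix $j$ and condition on the earlier rounds. Since $c$ is small and $2^J\le2(n/K)^{1/4}$, we have $N\ge2^{-j-4}n$. Using $1+j\le2^j$ and $j\le C\sqrt{nK}$, we get

$$W\sqrt{\frac{K+j}{N}}+W\,\frac{\ln|\mathcal S_0|+t+j}{N}+\sqrt{\frac{2^j(k+t+j)}{m}}\le C\kappa.$$

The estimates (11)–(14) below hold together with probability at least $1-Ce^{-t-j}$.

In part (a), facts (F1), (F2) and (F4) give

$$\max_{s\in\mathcal S_0}|\widehat\rho(s)-\rho(s)|\le C\kappa.\tag{11}$$

So the hypothesis of Lemma 3 holds with $(s_\circ,Q_\circ)=(s_{j+1},Q_{j+1})$.

In part (b), the tests (8) therefore have $\gamma_2\le C\sqrt{k+1}$. The other tests do not depend on $q$, and have $\gamma_2\le C\sqrt{d+k}$ by (F1)–(F3). Merging the two sequences of approximating sets, shifted by one level, shows that the union has $\gamma_2\le C\sqrt{d+k}$. The union has at most $2|\mathcal S_0|^3$ members. Lemma 2 gives, for all $s,s'\in\mathcal S_0$ and $g\in\mathcal G_0$,

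$$\Big|\mathbb E\Big[(a_s-a_{s'})\,\chi\Big(\frac{(s-s')(x,Q_j)}{\kappa}\Big)(z-Q_j)\Big]\Big|\le C\kappa\,\omega_{s,s'}\le\frac{\widehat\rho(s)+\widehat\rho(s')}{8}+C\kappa,\tag{12}$$

$$|\mathbb E[\lambda_ga_s(z-Q_j)]|\le C\kappa.\tag{13}$$

The last step of (12) uses $C\omega\le\omega^2/8+2C^2$.

In part (c), the class $\{\psi_{\bar s,s}\}_s$ is an average of classes of pseudo-dimension at most $k$, because $\bar s$ is fixed. Its width is thus at most $C\sqrt k$. By (F2) and (F4),

$$T(\bar s)\le\bar\beta+C\kappa,\qquad\max_{s\in\mathcal S_0}|(\widehat{\mathbb E}-\mathbb E)[\psi_{s,\bar s}(s-\bar s)]|\le C\kappa.\tag{14}$$

If the unlabeled blocks are empty, then $2^{j+1}>m\ge1$, so $\kappa\ge1/2$. In that case $\widehat M_+=0$ has error at most $1\le2\kappa$, and (14) still holds.

**Contraction.** Let $f=s_j-\bar s$ and $a=a_{s_j}-a_{\bar s}$, so that $f(x,z)=f(x,Q_j)+a(x)(z-Q_j)$. Since $|u|\le\kappa+u\chi(u/\kappa)$ for every real $u$,

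$$\begin{aligned}
r_j&\le\kappa+\mathbb E[\psi_{s_j,\bar s}(x)f(x,z)]-\mathbb E[a\,\chi(f(x,Q_j)/\kappa)(z-Q_j)]\\
&\le T(s_j)+T(\bar s)+\tfrac18\big(\widehat\rho(s_j)+\widehat\rho(\bar s)\big)+C\kappa\\
&\le2T(\bar s)+\tfrac14\widehat\rho(\bar s)+C\kappa\\
&\le\tfrac14r_{j+1}+2\bar\beta+C2^j\varepsilon.
\end{aligned}$$

The second line uses (4), (12) and (14). The third uses the choice of $s_j$. The fourth uses (11), (14) and $\rho(\bar s)=r_{j+1}$.

The failure probabilities of the rounds sum to at most $Ce^{-t}$. Since $r_{J+1}\le2W$,

$$r_1\le2W4^{-J}+\sum_{j=1}^J4^{1-j}(2\bar\beta+C2^j\varepsilon)\le C(\beta+\varepsilon).$$

**The excess risk.** Now let $f=s_1-\bar s$. For $g\in\mathcal G_0$, inequality (13) with $j=1$ gives

$$|\mathbb E[\lambda_gf(x,z)]|\le r_1+C\varepsilon.$$

By (10) and the choice of $g_{s_1,\bar s}$, this extends to all $g\in\mathcal G$ with a larger constant. Hence $\sup_g|R_{s_1}(g)-R(g)|\le C(\beta+\varepsilon)$. By (10), the same holds for $\widehat R_{s_1}$. Its minimizer therefore has excess risk at most $C(\beta+\varepsilon)$. □

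**Remark 3.** The setting of [1] is the case $\mathcal S=\{s_\sigma\}$, where $W=1$ and $k=\beta=0$. There Theorem 3 gives the rate (1) without a hardness bound, and its guarantee improves as $m$ grows even if $n$ stays fixed.

**Remark 4.** The term $\beta$ also covers nonparametric noise. Suppose that the hardness is $\alpha$-Hölder on $[0,1]^r$, with $\alpha\le1$ and a fixed level $h$. A model that is constant on about $k$ cubes has $\beta=\mathcal O(k^{-\alpha/r})$. For $n\ge m\ge1$ and fixed confidence, balancing $k$ gives excess risk $\mathcal O(\sqrt{d/n}+m^{-\alpha/(2\alpha+r)})$. No smoothness of $\eta$ is needed.

## 6 Optimality

Let $\mathcal G$ be any class of $\{\pm1\}$-valued functions with finite VC dimension $V\ge2$. We use the ramp loss $\ell(u,y)=(1-y\chi(u))/2$, which equals the zero-one loss on $\mathcal G$. By (F1) we may take $d\le CV$. Let $\pi_P=1/2$ and $\theta,\theta'=(1\pm\Delta)/2$. We allow $\Delta=0$, with the convention $1/0=\infty$.

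Call $\varepsilon$ *achievable* if every noise model of level $h$ and dimension at most $k$ admits a learner with the following property: whenever $\pi_P=1/2$ and the hardness lies in the model, its excess risk is at most $\varepsilon$ with probability at least $1-\delta$. Learners may be randomized and may output functions outside $\mathcal G$. Let $\mathcal E^*$ be the infimum of the achievable values.

**Theorem 4 (Minimax rate).** *For $k\ge1$ and $0\le h<1$, up to universal constant factors,*

$$\mathcal E^*\asymp\min\Big\{1,\ \sqrt{\frac{V+t}{n_h+m}}+\min\Big\{h,\sqrt{\frac{\min\{k,V\}+t}{m}}\Big\}\Big\},$$

*where $n_h=(1-h)^2n$. If only one-sided models are considered, the same holds with $n_h=(1-h)n$.*

*Proof.* **Upper bound.** If $n_h\le m$, use the first bound in Theorem 2 or 3. Suppose that $n_h>m$. The corrector $s(x,z)=z$ has bias at most $h$, so ignoring the noise gives excess risk at most $2h+C\sqrt{(V+t)/n}$. To obtain the other entry of the inner minimum, use the second bound in Theorem 2 or 3 when $k\le V$, and the first bound when $k>V$. The choice among these learners depends only on known parameters.

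**Hard distributions.** Fix an integer $1\le p\le V/2$ and $0<\gamma\le1/16$. Let $x$ be uniform on $2p$ shattered points $x_1,x_1',\dots,x_p,x_p'$. For $\tau\in\{\pm1\}^p$, set

$$\eta(x_i)=\tfrac12+\tau_i\gamma,\qquad\eta(x_i')=\tfrac12-\tau_i\gamma.$$

Then $\pi_P=1/2$. Any function $g$ has excess risk

$$\frac\gamma p\sum_{i=1}^p(1-\tau_iv_i)\in[0,2\gamma],\qquad v_i=\frac{\chi(g(x_i))-\chi(g(x_i'))}{2}.\tag{15}$$

The unlabeled distributions have densities $1\pm2\Delta\gamma$ relative to the uniform distribution. We bound Kullback–Leibler divergences by chi-squared divergences. Flipping one $\tau_i$ costs at most $32\Delta^2\gamma^2/p$ per unlabeled point, and so at most $64m\gamma^2/p$ in total.

For a parameter $A\ge1$, consider two constructions of the noise.

*(i) Known noise.* Take the single pair $(h_P,h_N)=(h,0)$ in the one-sided case, and $(h/2,h/2)$ in the two-sided case. Flipping $\tau_i$ changes $\widetilde\eta$ by $2(1-h)\gamma$ on a set of mass $1/p$. In the two cases, $\widetilde\eta(1-\widetilde\eta)$ is at least $(1-h)/16$ and $1/16$ respectively. The labels therefore contribute divergence at most $64n_h\gamma^2/p$. Choose

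$$\gamma=\tfrac1{16}\min\{1,\sqrt{A/(n_h+m)}\}.$$

*(ii) Unknown noise,* for $h>0$ and $p\le k$. Choose

$$\gamma=\tfrac1{16}\min\{h,\sqrt{A/m}\}.$$

Take $h_N=0$. Let $h_P=1-(1/2-\gamma)/\eta$ on the support and $h_P=0$ elsewhere. Then $0\le h_P\le4\gamma\le h$. As $\tau$ varies, we obtain a one-sided model with $2^p$ members, whose dimension is at most $p\le k$. Since $\widetilde\eta\equiv1/2-\gamma$ on the support, the labeled data contribute no divergence.

In both constructions, the data distributions for neighboring values of $\tau$ have divergence at most $A/(4p)$.

**The dimension terms.** Take $A=p$, with $p=\lfloor V/2\rfloor$ in (i) and $p=\min\{k,\lfloor V/2\rfloor\}$ in (ii). By Pinsker's inequality, neighbors are within total variation distance $1/2$. As in Assouad's lemma [24], a uniform $\tau$ then gives $\mathbb E[\tau_iv_i]\le1/2$ for every learner. So (15) has mean at least $\gamma/2$. Since it is at most $2\gamma$, it is at least $\gamma/4$ with probability at least $1/7>\delta$, for some $\tau$.

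**The confidence terms.** Take $p=1$ and $A=t$. The Bretagnolle–Huber inequality [24] states that $P(E)+P'(E^c)\ge\frac12e^{-\mathrm{KL}(P,P')}$ for every event $E$. Apply it with $E=\{v_1\le0\}$. For one of the two values of $\tau$, the excess risk is at least $\gamma$ with probability at least $\delta^{1/4}/4>\delta$.

The largest of these four lower bounds is at least a constant multiple of the claimed rate. □

**Remark 5.** When $\Delta=0$, both unlabeled samples come from the marginal distribution. An error of order $h$ then remains at all sample sizes, even for one-sided noise with $k=1$. Once the exact weights are withdrawn, ordinary unlabeled data therefore cannot replace the discrepant datasets.

## 7 Conclusion

We determined the minimax rate of learning from incomplete and inaccurate supervision when the instance-dependent noise is unknown and lies in a model of finite dimension. The two effective sample sizes add for the purpose of choosing a classifier. Identifying the noise costs one further term, which only the unlabeled data can reduce.

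The results are statistical, and the learners are not computationally efficient in general. The lower bound is for balanced class-priors and the worst noise model of a given dimension. Efficient algorithms for specific models, and the multiclass case, remain open.
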